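\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{alg}{Algorithm}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Em}{\mathbb E}
\newcommand{\Pm}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\large\bf Monte Carlo for exponential convolution\\ with an absolute bound on the relative error}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This note concerns unbiased estimation of the distribution function of a sum of $n$ independent exponential random variables. Gertsbakh, Neuman and Vaisman gave an estimator whose bound on the relative second moment grows like $\sqrt n$ and exponentially in the spread of the rates. We give an importance sampler whose relative second moment is at most $5/2$ for all $n$ and all rates. When the rates stay bounded, its relative variance is $O(n^{-3})$. After an $O(n^2)$ setup, a sample requires $O(n)$ operations and the root of one monotone scalar equation. A second estimator applies to either tail of a sum of arbitrary independent variables with log-concave densities. It is nonnegative, unbiased, and never exceeds $45$ times the probability being estimated. Given an approximate saddlepoint and unit-cost access to the tilted laws, it takes $O(n)$ operations per sample. All results assume exact arithmetic.
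\end{abstract}

\section{Introduction}

In the evolution approach to network reliability \cite{GS}, the edges of a graph appear after independent exponential times. Given their order of appearance, the time at which the terminals become connected is a sum of independent variables $X_i\sim\exp(\lambda_i)$, with rates $\lambda_i>0$. After rescaling time, every simulated order therefore calls for the {\it Hypoexponential} probability
\begin{equation}\label{ell}
\ell=\Pm\Big(\sum_{i=1}^nX_i\le1\Big)
\end{equation}
or its complement. Both $n$ and the rates vary from one order to the next, so it is useful to have an error bound that depends on neither. Write $\bar\lambda$ and $\underline\lambda$ for the largest and smallest of $\lambda_1,\dots,\lambda_n$.

We begin with the deterministic methods.
\begin{itemize}
\item The partial fraction formula, and subtraction of a computed survival probability from one, can lose all relative accuracy. Examples are given in \cite{GNV}.
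\item Up to an explicit factor, $\ell$ is a divided difference of the exponential function. Accurate special algorithms exist for these; see \cite{GBH}. Our subject is Monte Carlo guarantees, and we claim no advantage in speed over such algorithms.
\end{itemize}
The closest randomized methods are the following.
\begin{itemize}
\item Gertsbakh, Neuman and Vaisman \cite{GNV} sample each summand from $\exp(n)$. Their main theorem bounds the relative second moment of the resulting estimator by
\begin{equation}\label{old}
\sqrt n\,e^{2(\bar\lambda-\underline\lambda)+1}.
\end{equation}
The proof implicitly uses $n>2\underline\lambda$. Some restriction is needed, since for $n=1$ and $\lambda_1=10$ the second moment is $100(1-e^{-19})/19>e$.

\item For identically distributed summands, optimal exponential tilting typically has relative variance of order $\sqrt n$. Blanchet, Leder and Glynn \cite{BLG} make it bounded by state-dependent tilting. Dey, Juneja and Agarwal \cite{DJA} make it vanish asymptotically by sampling an inversion integral. These results concern a fixed summand law as $n\to\infty$. The gamma proposals of Ben Rached et al.\ \cite{BR} are also designed for identically distributed summands.

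\item The number $\ell$ is an explicit multiple of the normalizing constant of a Bingham distribution on the unit sphere of $\mathbb R^{2n+2}$. Power \cite{Power} proved that the rejection sampler of Kent, Ganeiber and Mardia \cite{KGM} has acceptance probability at least of order $d^{-1/2}$ in dimension $d$, and that this order is sharp for their proposals. Used for importance sampling, it yields an estimator bounded by $C\sqrt n\,\ell$. This is the best earlier guarantee valid for all rates that we know of.
\end{itemize}

We remove the dependence on both $n$ and the rates. Our first estimator $Z$ satisfies
\[
\Em Z=\ell,\qquad \Em Z^2\le\tfrac52\,\ell^2
\]
for every input (Theorem \ref{main}). Since $5/2<e$, this is below even the smallest value of (\ref{old}). The same theorem shows that the relative variance is at most $8/k$ whenever $k$ of the rates are at most $k/2$, however large the others are. Our second estimator satisfies
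\[
\Em\widetilde Z=\ell,\qquad 0\le\widetilde Z\le45\,\ell\quad\text{almost surely}.
\]
It does so for all independent summands with log-concave densities, once a tilt near the saddlepoint has been chosen (Theorem \ref{second}).

Several ingredients are borrowed. Adjusting a parameter to the sample, so that a constraint holds exactly, goes back to the conditional Monte Carlo of Trotter and Tukey. It was developed by Engen and Lilleg\aa rd and by Lindqvist and Taraldsen; see \cite{LET}. Our contribution in the first estimator is the choice that makes the reciprocal weight linear, and the uniform variance analysis. The second estimator turns the two-point decomposition and the chain argument behind Littlewood--Offord and Kolmogorov--Rogozin inequalities \cite{Erdos,Lubell,Rogozin} into a sampler. It also has a defensive component in the spirit of \cite{Hesterberg}, which solves for one coordinate as in \cite{DeSalvo}. For the related problem of sampling discrete variables with a prescribed sum, see \cite{BS}.

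Section \ref{algs} describes the algorithms and their relative errors. Section \ref{num} evaluates the bounds on four models, and Section \ref{concl} concludes. The proofs are in Appendix \ref{proofs}, and the setup computation is in Appendix \ref{coef}.

\section{{\it IS} Algorithms}\label{algs}

\subsection{A random tilt}

We add a slack coordinate with rate $\lambda_0=0$ and let each sample determine its own tilt. Define
\begin{equation}\label{ci}
w(\theta)=e^{-\theta}\prod_{j=1}^n\Big(1+\frac\theta{\lambda_j}\Big),\qquad
c_i=\int_0^\infty\frac{\theta}{\theta+\lambda_i}\,w(\theta)\,d\theta,\quad 0\le i\le n,
\end{equation}
and put $L(x)=\sum_{i=0}^nc_ix_i$. All the $c_i$ are computed once, in $O(n^2)$ operations and without subtraction (Appendix \ref{coef}).

\begin{alg}[Random tilt]\label{alg1}
Input: $\lambda_1,\dots,\lambda_n$. Output: one sample $Z$.
\begin{enumerate}
\item Draw independent $E_0,\dots,E_n\sim\exp(1)$.
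\item Find the unique $\Theta>0$ with $\sum_{i=0}^nE_i/(\lambda_i+\Theta)=1$.
\item Set $Y_i=E_i/(\lambda_i+\Theta)$ for $0\le i\le n$, and return $Z=1/L(Y)$.
\end{enumerate}
\end{alg}

The sum in step 2 is decreasing and convex in $\Theta$, and the root lies in $[E_0,\sum_iE_i]$. Lemma \ref{unb1} shows that $Z$ is unbiased.

When $\sum_{i=1}^n1/\lambda_i>1$, that is, when the threshold is below the mean, define $\theta_*>0$ and $\kappa$ by
\begin{equation}\label{kappa}
\sum_{i=1}^n\frac1{\lambda_i+\theta_*}=1,\qquad
\kappa=\sum_{i=1}^n\Big(\frac{\theta_*}{\lambda_i+\theta_*}\Big)^2 .
\end{equation}
Otherwise put $\kappa=0$. The relative error $RE$ is the standard deviation of an estimate divided by $\ell$. Theorem \ref{main} gives the following bound, in which a fraction with denominator zero is read as $+\infty$.

\begin{cor}\label{cor1}
For all $n\ge1$ and all positive rates, the average of $N$ independent outputs of Algorithm \ref{alg1} has
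\[
RE^2\le\frac1N\,\min\Big\{\frac32,\ \frac2\kappa,\ \frac{\bar\lambda^2}{(n-\bar\lambda)_+^3}\Big\}.
\]
\end{cor}

If $k$ of the rates are at most $k/2$, then $\theta_*\ge k/2$ and hence $\kappa\ge k/4$. This gives the bound $8/k$ stated in the introduction.

\subsection{Bounded weights for log-concave summands}\label{lcsec}

Now let $X_1,\dots,X_n$ be independent with arbitrary log-concave densities $f_i$ on $\mathbb R$, and let $\ell=\Pm(\sum_iX_i\le t)>0$. Upper tails are covered by changing all signs. For $\theta>0$ such that every $M_i=\Em e^{-\theta X_i}$ is finite, put
\[
g_0(x)=\theta e^{-\theta x}1_{\{x>0\}},\qquad
g_i(x)=\frac{e^{-\theta x}f_i(x)}{M_i},\qquad
\Lambda=\frac{e^{\theta t}}\theta\prod_{i=1}^nM_i .
\]
Let $G_i$, $\mu_i$ and $\sigma_i^2$ be the distribution function, mean and variance of $g_i$. Set $\sigma^2=\sum_{i=0}^n\sigma_i^2$ and $u_i=\sigma_i/\sigma$. Call $\theta$ {\it admissible} if
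\begin{equation}\label{adm}
\Big|t-\sum_{i=0}^n\mu_i\Big|\le\frac\sigma{30}.
\end{equation}
An admissible $\theta$ always exists (Theorem \ref{second}). For $x\in\mathbb R^{n+1}$, write $z_i=2G_i(x_i)-1$ and define
\[
J(x)=\sum_{i=0}^nu_i^2(1-z_i^2),\qquad
\rho(s,x)=\sum_{i=0}^n\frac{u_i(1-z_i^2)}{4g_i(x_i)}\prod_{j\ne i}(1+su_jz_j).
\]
We use $\rho$ only when $|s|<1$ and all $g_i(x_i)>0$.

\begin{alg}[Random chain]\label{alg2}
Input: $f_1,\dots,f_n$, $t$ and an admissible $\theta$. Output: one sample $\widetilde Z$. All draws are independent.
\begin{enumerate}
\item For $0\le i\le n$, draw two values from $g_i$ and order them as $Y_i^-<Y_i^+$. Draw $\tau_i$ uniformly from $(-1/u_i,1/u_i)$.
\item Start from $(Y_0^-,\dots,Y_n^-)$ and replace $Y_i^-$ by $Y_i^+$ at time $\tau_i$. If the sum crosses $t$, let $I$ be the coordinate responsible and let $s=\tau_I$. For $j\ne I$ let $x_j$ be the value of coordinate $j$ at time $s$, and put $x_I=t-\sum_{j\ne I}x_j$.
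\item If there was a crossing with $|s|<1$ and $J(x)\ge2/5$, set
\[
T_1=\frac4\pi\,\frac{\sqrt{1-s^2}}{\rho(s,x)+\rho(-s,x)} .
\]
Otherwise set $T_1=0$.
\item Let $k$ maximize $\sigma_k$, and put $\beta_j=\sigma_j^2/\sigma_k^2$. Form a new vector $x$ as follows. For each $j\ne k$, with probability $1-\beta_j/2$ draw $x_j$ from $g_j$. Otherwise draw three values from $g_j$ and keep the one with the largest $|z_j|$. Put $x_k=t-\sum_{j\ne k}x_j$ and
\[
T_2=1_{\{J(x)<2/5\}}\,\frac{g_k(x_k)}{\prod_{j\ne k}r_j},\qquad r_j=1+\frac{\beta_j}2(3z_j^2-1).
\]
\item Return $\widetilde Z=\Lambda(T_1+T_2)$.
\end{enumerate}
\end{alg}

Suppose that $\theta$, the $M_i$ and the $\sigma_i$ are given, and that sampling from $g_i$ and evaluating $g_i$ and $G_i$ have unit cost. Then one sample costs $O(n)$ operations. Indeed, step 2 is a weighted selection problem, solvable in linear time by repeated median splitting, and $\rho$ is evaluated by factoring out the product over all $j$.

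For problem (\ref{ell}) all these quantities are explicit, because $g_i$ is the $\exp(\lambda_i+\theta)$ density. Put $m(\theta)=\sum_{i=0}^n1/(\lambda_i+\theta)$. Since $\sigma\ge m/\sqrt{n+1}$, condition (\ref{adm}) holds once $|1/m-1|\le1/(30\sqrt{n+1})$. The root of $m=1$ lies in $[1,n+1]$, and $\log m$ is decreasing and $1$-Lipschitz in $\log\theta$. Bisection therefore finds an admissible $\theta$ in $O(n\log(n+1))$ operations, once for all samples.

Lemma \ref{unb2}, Theorem \ref{second} and the multiplicative Chernoff bound, applied to $\widetilde Z/(45\ell)\in[0,1]$, give the following.

\begin{cor}
For independent summands with log-concave densities and an admissible $\theta$, the average $\widehat\ell$ of $N$ independent outputs of Algorithm \ref{alg2} satisfies
\[
RE^2\le\frac{44}N,\qquad
\Pm\big(|\widehat\ell-\ell|>\varepsilon\ell\big)\le2e^{-N\varepsilon^2/135}\quad(0<\varepsilon\le1).
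\]
\end{cor}

\section{Numerical Results}\label{num}

This section evaluates the proved bounds; it reports no new simulations. We take $N=1000$ throughout. The first three models are those of \cite{GNV}.
\begin{itemize}
\item {\bf Model 1:} $n=10$, with all rates equal to $0.03$.
\item {\bf Model 2:} $n=10$, with all rates equal to $0.01$.
\item {\bf Model 3:} $n=10$, with rates in $\{0.009,0.01,0.011\}$.
\item {\bf Model 4:} $n=100$ and $\lambda_i=i$. Here $\theta_*>57$, and Cauchy--Schwarz gives $\kappa\ge\theta_*^2/n>32$.
\end{itemize}

\begin{center}
\begin{tabular}{c|c|c|c}
Model & $RE$ bound from (\ref{old}) & $RE$ observed in \cite{GNV} & $RE$ bound, Corollary \ref{cor1}\\ \hline\hline
1 & $9.3\times10^{-2}$ & $5.98\times10^{-2}$ & $3.1\times10^{-5}$\\
2 & $9.3\times10^{-2}$ & $6.05\times10^{-2}$ & $1.1\times10^{-5}$\\
3 & $9.3\times10^{-2}$ & $3.19\times10^{-2}$ & $1.2\times10^{-5}$\\
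4 & $1.7\times10^{42}$ & not reported & $8.0\times10^{-3}$
\end{tabular}
\end{center}
In Models 1--3, a single sample of Algorithm \ref{alg1} already has relative error below $10^{-3}$.

\section{Conclusions}\label{concl}

The Hypoexponential distribution function can be estimated without bias, to a prescribed relative error, from a number of samples that depends on neither $n$ nor the rates. The same holds for the tails of all sums of independent variables with log-concave densities, given access to their tilted laws. Algorithm \ref{alg1} has the better variance bound. Algorithm \ref{alg2} has bounded relative weights and solves no equation after its setup. We do not claim that the constants $5/2$ and $45$ are optimal, and we have not analysed rounding errors.

\appendix
\section{Proofs}\label{proofs}

We use without further comment that marginals, convolutions and tail integrals of log-concave functions are log-concave.

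\subsection{The random tilt}

Let $\Delta=\{x\in(0,\infty)^{n+1}:\sum_{i=0}^nx_i=1\}$, with the measure $dx_1\cdots dx_n$. Put $f(x)=\prod_{i=1}^n\lambda_ie^{-\lambda_ix_i}$, so that $\ell=\int_\Delta f$. Write $S=X_1+\dots+X_n$.

\begin{lemma}\label{unb1}
The vector $Y$ in Algorithm \ref{alg1} has density $Lf$ on $\Delta$. Consequently $\Em Z=\ell$.
\end{lemma}

\begin{proof}
The map $(\theta,x)\mapsto(e_0,\dots,e_n)$, with $e_i=(\lambda_i+\theta)x_i$, is a bijection from $(0,\infty)\times\Delta$ onto $(0,\infty)^{n+1}$. Take its Jacobian matrix with respect to $(\theta,x_1,\dots,x_n)$. Dividing row $i$ by $\lambda_i+\theta$ and adding rows $1,\dots,n$ to row $0$ makes it triangular. The original determinant is therefore
\[
\theta\prod_{j=1}^n(\lambda_j+\theta)\,\sum_{i=0}^n\frac{x_i}{\lambda_i+\theta}.
\]
Since $\sum_ie_i=\theta+\sum_i\lambda_ix_i$, the pair $(\Theta,Y)$ has density
\[
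f(x)\,w(\theta)\sum_{i=0}^n\frac{\theta x_i}{\theta+\lambda_i}.
\]
Integration over $\theta$ gives $f(x)L(x)$, and so $\Em Z=\int_\Delta f=\ell$.
\end{proof}

The next lemma refines the classical comparison of an increasing failure rate law with the exponential law \cite{BP}.

\begin{lemma}\label{cx}
Let $V\ge0$ have a log-concave density and mean $1$. Let $E\sim\exp(1)$ and $h=e\,\Em(V-1)_+$. Then $h\le1$ and $h\le\frac e2\sqrt{\Var V}$. Moreover, for every convex $\varphi\in C^2[0,\infty)$ with $\Em\varphi(E)<\infty$,
\[
\Em\varphi(V)\le(1-h)\varphi(1)+h\,\Em\varphi(E)\le\Em\varphi(E).
\]
\end{lemma}

\begin{proof}
The function $H(v)=-\log\Pm(V>v)$ is convex with $H(0)=0$, and $H(V)\sim\exp(1)$. Jensen's inequality gives $H(1)\le1$. Thus $a(v)=H(v)/v$ is nondecreasing and at most $1$ on $(0,1]$.

For $a\in[0,1]$ and $y\in(0,1)$, the chord slope $(1-y^a)/(1-y)$ is nondecreasing in $a$ and, by concavity, nonincreasing in $y$. It follows that
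\[
\frac{\Pm(V\le v)}{\Pm(E\le v)}=\frac{1-e^{-a(v)v}}{1-e^{-v}}
\]
is nondecreasing and at most $1$ on $(0,1]$. The same is then true of the ratio of the integrals from $0$ to $v$, which is $\Em(v-V)_+/\Em(v-E)_+$. At $v=1$ this ratio equals $h$. Hence $h\le1$ and
\[
\Em(v-V)_+\le h\,\Em(v-E)_+\qquad(0\le v\le1).
\]
The function $v\mapsto\Em(V-v)_+$ is log-concave, with value $1$ at $0$ and $h/e$ at $1$. Therefore
\[
\Em(V-v)_+\le(h/e)^v\le he^{-v}=h\,\Em(E-v)_+\qquad(v\ge1).
\]
Now take expectations in
\[
\varphi(x)=\varphi(1)+\varphi'(1)(x-1)+\int_0^1\varphi''(v)(v-x)_+\,dv+\int_1^\infty\varphi''(v)(x-v)_+\,dv .
\]
This gives the first asserted inequality for $\varphi$, and the second follows from $\varphi(1)\le\Em\varphi(E)$. Finally, $2h/e=\Em|V-1|\le\sqrt{\Var V}$.
\end{proof}

In particular, every $\eta\ge0$ with a log-concave density satisfies
\begin{equation}\label{expcmp}
\Em e^{-s\eta}\le\frac1{1+s\Em\eta}\quad(s\ge0),\qquad\Var\eta\le(\Em\eta)^2 .
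\end{equation}

Let $\xi=(\xi_0,\dots,\xi_n)$ have density $f/\ell$ on $\Delta$. Each $\xi_i$ has a log-concave density. Put
\[
m_i=\Em\xi_i,\qquad p_i=\ell c_im_i,\qquad V=\xi_0/m_0,\qquad W=\ell L(\xi).
\]
By Lemma \ref{unb1},
\begin{equation}\label{R}
\sum_{i=0}^np_i=\Em W=1,\qquad R:=\frac{\Em Z^2}{\ell^2}=\Em\frac1W=\int_0^\infty\Em e^{-sW}ds .
\end{equation}
We must show that $W$ is rarely small. The difficult case is when one term carries almost all of its mean. The next lemma shows that only the slack term can do so, and that it is then concentrated.

\begin{lemma}\label{struct}
\begin{enumerate}
\item[(a)] $\operatorname{Cov}(\xi_i,\xi_j)\le0$ for $i\ne j$, and $\Em e^{-\sum_is_i\xi_i}\le\prod_i\Em e^{-s_i\xi_i}$ whenever all $s_i\ge0$.
\item[(b)] $(\lambda_i+1/m_0)^{-1}\le m_i\le m_0$ and $p_i\le p_0$ for $1\le i\le n$.
\item[(c)] $\Var V\le p_0^{-2}-1$.
\end{enumerate}
\end{lemma}

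\begin{proof}
(a) This is an instance of negative association \cite{JP}, and we include the short argument. Consider any density on $\Delta$ proportional to $e^{-\sum_ia_ix_i}$. If $n=1$, its two coordinates sum to one and are negatively correlated. If $n\ge2$, coordinates $i$ and $j$ have joint density proportional to $e^{-a_ix-a_jy}\psi(1-x-y)$ for $x,y>0$. Here $\psi$ is the convolution of the remaining functions $e^{-a_kx}1_{\{x>0\}}$, so it is log-concave. The conditional law of $y$ thus decreases in likelihood ratio order as $x$ increases, and the covariance is nonpositive.

Taking $a_i=\lambda_i+s_i$ shows that $\log\Em e^{-\sum_is_i\xi_i}$ has nonpositive mixed second derivatives. It vanishes at the origin, so on the positive orthant it is at most the sum of its restrictions to the axes.

(b) Let $X_i'$ be an independent copy of $X_i$. The density of $X_i+X_i'$ is $\lambda_ix$ times that of $X_i$. Hence
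\[
\lambda_im_i=\frac{\Pm(S+X_i'\le1)}\ell=\Em\big(1-e^{-\lambda_i\xi_0}\big).
\]
The right side is at most $\lambda_im_0$. By (\ref{expcmp}) it is at least $\lambda_im_0/(1+\lambda_im_0)$. Since $c_i\le c_0$, we also get $p_i\le p_0$.

(c) We have $1/w(\theta)=\Em e^{\theta(1-S)}\ge\ell\,\Em e^{\theta\xi_0}$, and so
\[
p_0=\ell m_0\int_0^\infty w(\theta)\,d\theta\le\int_0^\infty\frac{ds}{\Em e^{sV}} .
\]
Put $v=\Var V>0$. The size-biased law of $V$ has mean $1+v$. Jensen's inequality under this law, for the convex function $x\mapsto(e^{sx}-1)/x$, gives
\[
\Em e^{sV}\ge1+\frac{e^{s(1+v)}-1}{1+v}.
\]
Substituting $y=s(1+v)$, we obtain
\[
p_0\le\int_0^\infty\frac{dy}{v+e^y}=\frac{\log(1+v)}v\le\frac1{\sqrt{1+v}} .
\]
The last step is the inequality between the geometric and logarithmic means.
\end{proof}

\begin{theorem}\label{main}
For every $n\ge1$ and all positive rates, the output of Algorithm \ref{alg1} satisfies
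\[
\frac{\Em Z^2}{(\Em Z)^2}\le1+\min\Big\{\frac32,\ \frac2\kappa,\ \frac{\bar\lambda^2}{(n-\bar\lambda)_+^3}\Big\}\le\frac52 .
\]
\end{theorem}

\begin{proof}
Write $p=p_0$, $q=1-p$ and $h=e\,\Em(V-1)_+$. Lemma \ref{struct}(a) and (\ref{expcmp}) give
\begin{equation}\label{lap}
\Em e^{-sW}\le\Em e^{-spV}\prod_{i=1}^n\frac1{1+sp_i}\le\prod_{i=0}^n\frac1{1+sp_i}.
\end{equation}
Since $p_i\le p$, we have $1+sp_i\ge(1+sp)^{p_i/p}$. By (\ref{R}),
\begin{equation}\label{R1}
R\le\int_0^\infty(1+sp)^{-1/p}ds=\frac1q .
\end{equation}

{\it The absolute bound.} If $p\le1/2$, then (\ref{R1}) gives $R\le2$. Suppose that $p>1/2$. In the first inequality of (\ref{lap}), use $\prod_{i\ge1}(1+sp_i)\ge1+sq$ and apply Lemma \ref{cx} to $\varphi(x)=e^{-spx}$. This yields $R\le(1-h)B+hA$, where
\[
A=\int_0^\infty\frac{ds}{1+s+pqs^2}=\frac{\log(p/q)}{p-q},\qquad
B=\int_0^\infty\frac{e^{-sp}}{1+sq}\,ds=\Em\frac1{p+qE}.
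\]
Here $B\le A$, because $e^{-sp}\le1/(1+sp)$. Every positive variable $U$ of mean one satisfies
\begin{equation}\label{inv}
\Em\frac1U-1=\Em\frac{(U-1)^2}U .
\end{equation}
With $U=p+qE$, this gives $1\le B\le1+q^2/p$.

The integral defining $A$ increases with $p$ on $(1/2,1)$. So for $p\le5/6$ we have $R\le A\le\frac32\log5<5/2$.

It remains to treat $q<1/6$. Then $B\le31/30$. By Lemmas \ref{cx} and \ref{struct}(c),
\[
h\le\frac e2\,\frac{\sqrt{1+p}}p\,\sqrt q\le2.21\sqrt q .
\]
Also $\log p\le-q$, and $q(2\log(1/q)-1)$ increases on $(0,1/6]$. Thus
\[
A-\log\frac1q=\frac{\log p+2q\log(1/q)}{1-2q}\le\frac{2\log6-1}4<\frac23 .
\]
The maximum of $\sqrt q\,(\log(1/q)-1/3)$ over $q>0$ is $2e^{-7/6}<0.623$. Therefore
\[
R\le B+h(A-1)\le\frac{31}{30}+2.21\cdot0.623<\frac52 .
\]

{\it The bound $2/\kappa$.} Assume $\sum_{i\ge1}1/\lambda_i>1$, and put $b_i=\theta_*/(\lambda_i+\theta_*)$. Let $\eta$ have the log-concave density $w/c_0$ on $(0,\infty)$, and let $\bar\eta$ be its mean. Since $\int_0^\infty w'=-1$,
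\begin{equation}\label{score}
\sum_{i=1}^n\Em\frac1{\lambda_i+\eta}=1-\frac1{c_0}<1 .
\end{equation}
Jensen's inequality and (\ref{kappa}) now give $\bar\eta>\theta_*$. By Cauchy--Schwarz and (\ref{expcmp}),
\[
\frac{c_i}{c_0}=\Em\frac\eta{\eta+\lambda_i}\ge\frac{\bar\eta^2}{\Em\eta^2+\lambda_i\bar\eta}\ge\frac{\bar\eta}{2\bar\eta+\lambda_i}\ge\frac{b_i}2 .
\]
Lemma \ref{struct}(b) gives $\sum_{i\ge1}(\lambda_i+1/m_0)^{-1}\le\sum_{i\ge1}m_i<1$. Hence $1/m_0>\theta_*$, and the same lemma gives $m_i/m_0\ge b_i$. Consequently $q/p=\sum_{i\ge1}p_i/p_0\ge\kappa/2$. By (\ref{R1}), $R-1\le p/q\le2/\kappa$.

{\it The last bound.} Assume $r:=\bar\lambda/n<1$. Then $\theta_*$ is defined and is at least $n-\bar\lambda$, so $m_0\le1/(n-\bar\lambda)$. By (\ref{score}),
\[
0\le d_i:=1-\frac{c_i}{c_0}=\Em\frac{\lambda_i}{\lambda_i+\eta}\le\bar\lambda\,\Em\frac1{\bar\lambda+\eta}\le r .
\]
The variable $D=L(\xi)/c_0=1-\sum_{i\ge1}d_i\xi_i$ is therefore at least $1-r$. By Lemma \ref{struct}(a),(b) and (\ref{expcmp}),
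\[
\Var D\le r^2\sum_{i=1}^nm_i^2\le r^2m_0 .
\]
Applying (\ref{inv}) to $W=D/\Em D$ gives
\[
R-1\le\frac{\Var D}{(1-r)^2}\le\frac{\bar\lambda^2}{(n-\bar\lambda)^3}.\qedhere
\]
\end{proof}

\subsection{The random chain}

We use the notation of Section \ref{lcsec}, and again write $S=X_1+\dots+X_n$. Let $\Pi=\{x\in\mathbb R^{n+1}:\sum_ix_i=t\}$. Give $\Pi$ the Lebesgue measure of any $n$ of its coordinates; the choice does not matter. Put $\gamma(x)=\prod_{i=0}^ng_i(x_i)$ and $g=g_0*\dots*g_n$. On $\Pi$ we have $\Lambda\gamma(x)=1_{\{x_0>0\}}\prod_{i\ge1}f_i(x_i)$. Therefore
\begin{equation}\label{dens}
\ell=\Lambda\int_\Pi\gamma=\Lambda\,g(t).
\end{equation}

\begin{lemma}\label{unb2}
The output of Algorithm \ref{alg2} has mean $\ell$.
\end{lemma}

\begin{proof}
The densities of $Y_j^\pm$ are $(1\pm z_j)g_j$. For $|s|<1$ we have $\Pm(\tau_j<s)=(1+su_j)/2$. At time $s$ the coordinates are thus independent, with densities $(1+su_jz_j)g_j$.

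The time $\tau_i$ has density $u_i/2$ at $s$. Condition on $\tau_i=s$ and on the values $x_j$, $j\ne i$, at that time, and put $x_i=t-\sum_{j\ne i}x_j$. The sum is nondecreasing in time, so $I=i$ exactly when $x_i$ lies between $Y_i^-$ and $Y_i^+$. This event has probability
\[
2G_i(x_i)\big(1-G_i(x_i)\big)=\frac{1-z_i^2}2,
\]
which vanishes outside the interior of the support of $g_i$. Summing over $i$, we see that the crossing $(s,x)$ has subprobability density $\gamma(x)\rho(s,x)$ on $(-1,1)\times\Pi$. Pairing $s$ with $-s$ gives
\[
\Em T_1=\int_{\Pi\cap\{J\ge2/5\}}\gamma(x)\,dx\int_0^1\frac4\pi\sqrt{1-s^2}\,ds=\int_{\Pi\cap\{J\ge2/5\}}\gamma .
\]

Under $g_j$, the variable $|z_j|$ is uniform on $(0,1)$. The value kept from three draws therefore has density $3z_j^2g_j$, so $x_j$ in step 4 has density $r_jg_j$. Since $r_j\ge1/2$, it follows that $\Em T_2=\int_{\Pi\cap\{J<2/5\}}\gamma$. Add the two expectations and use (\ref{dens}).
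\end{proof}

We need three known facts about a log-concave density $\phi$ on $\mathbb R$ with distribution function $\Phi$, mean $a$ and standard deviation $b$:
\begin{equation}\label{facts}
\sup\phi\le\frac1b,\qquad \frac1e\le\Phi(a)\le1-\frac1e,\qquad \phi\ge\frac{\min(\Phi,1-\Phi)}{\sqrt3\,b}.
\end{equation}
The first two are in \cite[Lemmas 5.4 and 5.5]{LV}. The third is the isoperimetric bound of \cite[Proposition 4.1]{Bobkov}.

\begin{theorem}\label{second}
Let $X_1,\dots,X_n$ be independent with log-concave densities, and let $\ell=\Pm(S\le t)>0$. Then an admissible $\theta$ exists. For every admissible $\theta$, the output of Algorithm \ref{alg2} satisfies $0\le\widetilde Z\le45\,\ell$ almost surely.
\end{theorem}

\begin{proof}
{\it Existence.} Consider $\Lambda(\theta)=\theta^{-1}\Em e^{\theta(t-S)}$ for $\theta>0$. An integrable log-concave function has exponentially decaying tails, so $\Lambda$ is finite on a nonempty open set. It is lower semicontinuous by Fatou's lemma. Since $\Pm(S<t)>0$, it tends to infinity as $\theta\to0$ and as $\theta\to\infty$. It therefore attains its minimum in that open set. At the minimum, $0=(\log\Lambda)'=t-\sum_{i=0}^n\mu_i$.

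{\it The bound on $T_1$.} By (\ref{facts}), $u_i/g_i(x_i)\ge\sigma u_i^2$. The arithmetic--geometric mean inequality and $\sum_ju_j^2=1$ give
\[
\prod_{j\ne i}(1+su_jz_j)+\prod_{j\ne i}(1-su_jz_j)\ge2\prod_{j\ne i}(1-s^2u_j^2)^{1/2}\ge2\sqrt{1-s^2}.
\]
Thus $\rho(s,x)+\rho(-s,x)\ge\frac12\sigma J(x)\sqrt{1-s^2}$. Since $T_1=0$ unless $J(x)\ge2/5$,
\begin{equation}\label{T1}
T_1\le\frac{20}{\pi\sigma}<\frac{6.37}\sigma .
\end{equation}

{\it The bound on $T_2$.} Put $\nu=\sigma^2/\sigma_k^2$, so that $\beta_j=\nu u_j^2\le1$. We have $1+\beta(y-1)\ge y^\beta$ for $y>0$ and $0\le\beta\le1$, and $1+3a\ge4^a$ for $0\le a\le1$. Hence
\[
r_j\ge\Big(\frac{1+3z_j^2}2\Big)^{\beta_j}\ge2^{\beta_j(2z_j^2-1)} .
\]
If $J(x)<2/5$, then
\[
\sum_{j\ne k}\beta_j(2z_j^2-1)\ge\nu\big(1-2J(x)\big)-1\ge\frac\nu5-1 .
\]
Also $g_k\le1/\sigma_k=\sqrt\nu/\sigma$. Maximizing over $\nu>0$, we find
\begin{equation}\label{T2}
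T_2\le\frac{2\sqrt\nu\,2^{-\nu/5}}\sigma\le\frac2\sigma\sqrt{\frac5{2e\log2}}<\frac{2.31}\sigma .
\end{equation}

{\it The lower bound on $g(t)$.} The density $g$ is log-concave, with mean $\sum_i\mu_i$ and variance $\sigma^2$. Let $G$ be its distribution function. Condition (\ref{adm}) and the first two facts in (\ref{facts}) give $\min\{G(t),1-G(t)\}\ge1/e-1/30$. The third fact then gives
\[
g(t)\ge\frac{1/e-1/30}{\sqrt3\,\sigma}>\frac{0.193}\sigma .
\]
Combining this with (\ref{dens}), (\ref{T1}) and (\ref{T2}), we conclude that
\[
0\le\frac{\widetilde Z}\ell=\frac{T_1+T_2}{g(t)}\le\frac{8.68}{0.193}<45 .\qedhere
\]
\end{proof}

\section{Exact computation of the coefficients}\label{coef}

For $0\le k\le i\le n$, let $a_{i,k}$ be the coefficient of $\theta^k$ in $\prod_{j=1}^i(1+\theta/\lambda_j)$, and let
\[
\omega_{i,k}=\int_0^\infty\theta^ke^{-\theta}\prod_{j=i+1}^n\Big(1+\frac\theta{\lambda_j}\Big)d\theta .
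\]
Set $a_{i,k}=0$ outside this range. Starting from $a_{0,0}=1$ and $\omega_{n,k}=k!$, the two tables are filled by
\[
a_{i,k}=a_{i-1,k}+\frac{a_{i-1,k-1}}{\lambda_i},\qquad
\omega_{i-1,k}=\omega_{i,k}+\frac{\omega_{i,k+1}}{\lambda_i}.
\]
Since $\frac\theta{\theta+\lambda_i}(1+\theta/\lambda_i)=\theta/\lambda_i$, definition (\ref{ci}) gives
\[
c_0=\omega_{0,0},\qquad c_i=\frac1{\lambda_i}\sum_{k=0}^{i-1}a_{i-1,k}\,\omega_{i,k+1}\quad(1\le i\le n).
\]
This takes $O(n^2)$ additions, multiplications and divisions of nonnegative numbers. Equal or nearly equal rates need no special treatment.

\end{document}
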